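# Growth-Optimal Black-Box Privatization of E-Values for I.I.D. Data

Claude

*Autonomous unpublished manuscript*

## Abstract

An e-value can be made differentially private by multiplying it by biased noise, provided its log-sensitivity is bounded and known. We determine how much power can be kept without this proviso, for i.i.d. data and privacy under replacement of one record. We construct a conversion that accepts any e-value as a black box and is valid at every sample size. Its asymptotic growth rate is the best possible for a black-box conversion, for every input e-value and every alternative. Under Rényi privacy, it matches even the best non-private black-box conversion. Under pure $\epsilon$-privacy, there are inputs on which every black-box conversion keeps at most a $2\epsilon$ fraction of the rate that a known sensitivity bound would retain. We also obtain the exact private growth rate for composite nulls defined by countably many monotone U-statistic constraints, without convexity or compactness. An example shows that this formula fails without monotonicity.

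## 1 Introduction

E-values measure evidence against a null hypothesis, and their power is usually summarized by their expected logarithm per record, the growth rate. When the records are sensitive, an e-value has to be privatized before release. Csillag and Mesquita (2025) showed that biased multiplicative noise achieves this while preserving validity. If the log-sensitivity stays bounded, their Gaussian mechanism loses no growth rate in the limit.

Many e-values have no such bound. Gaussian likelihood ratios have infinite log-sensitivity, and the sensitivity of an e-value supplied as code may be unknown. Under pure $\epsilon$-privacy, their Laplace mechanism also needs the bound to be below $\epsilon$. This paper asks for the best growth rate that a private conversion can extract from an *arbitrary* e-value.

We read the input as a description of a null hypothesis: the set of all distributions under which it is valid. We then measure the divergence from the empirical distribution to a slight enlargement of that set. The main inequality says that the exponential of $n$ times this divergence is an e-value, up to a factor independent of the sample size $n$, the sample space and the input.

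All results concern i.i.d. records and replacement of one record. Optimality always refers to the first-order growth rate.

**Our contributions**

- We turn any e-value into one with prescribed log-sensitivity that is valid at every sample size (Theorem 3.1). After noise is added, it asymptotically matches every pure private e-value that is valid on a fixed enlargement of the null (Theorem 3.2).
- If the sample space has a record that never increases the input when substituted for another, we find the optimal private growth rate exactly. One mechanism attains it for all alternatives (Theorem 3.5).
- With no assumption on the input, we obtain a black-box conversion that is optimal among black-box conversions on every instance, under pure and under Rényi privacy (Corollary 3.7).
- Under pure privacy, we show that not knowing the sensitivity can cost a factor of order $1/\epsilon$. Approaching the optimal rate for an $m$-record input can require $e^{\Omega(m)}$ evaluations per record (Section 4).

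**Related work.** The closest result is that of Jacobsen et al. (2026), who build on Canonne et al. (2019). They find the optimal pure private growth rate for one null distribution against one known alternative, and propose composite hypotheses as a next step. We use their divergence and their upper bound. Our contribution is to attain that bound for nonconvex, undominated nulls and unknown alternatives. Kuang et al. (2026) optimize the noise under Gaussian privacy, given a sensitivity bound, and Saha and Ramdas (2026) treat local privacy. Without privacy, Ram and Ramdas (2026) characterize the optimal rate for general nulls and show that it can fall below the infimum of the pairwise rates.

Black-box privatization has been studied for tests (Kazan et al., 2023) and for function values and estimators (Linder et al., 2025; Steinke and Steinke, 2025). Those guarantees concern error probabilities or accuracy, rather than the growth of an e-value.

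Our statistic is a form of empirical likelihood (Owen, 1988), combined with the Lipschitz extension technique of Kasiviswanathan et al. (2013). For finitely many linear constraints, empirical likelihood can be compared with a mixture martingale by convex duality (Agrawal et al., 2021). Our constraints are polynomial. We use instead the successive conditional densities of a tilted law, a device from Dupuis and Ellis (1997).

## 2 Background

### 2.1 Differential privacy

Records lie in a standard Borel space $\mathcal X$. Datasets $D,D'\in\mathcal X^n$ are neighbors if they differ in one coordinate. An algorithm $\mathcal A$ is *$\epsilon$-DP* if $\mathbb P[\mathcal A(D)\in A]\le e^\epsilon\,\mathbb P[\mathcal A(D')\in A]$ for all neighbors and all events $A$ (Dwork et al., 2006). It is *$(\alpha,\epsilon)$-RDP* if the Rényi divergence of order $\alpha>1$ between these two output laws is always at most $\epsilon$ (Mironov, 2017).

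A function $F:\mathcal X^n\to(0,\infty)$ has *log-sensitivity at most $\Delta$* if $|\log F(D)-\log F(D')|\le\Delta$ for all neighbors.

### 2.2 E-values

A possibly randomized statistic $Y\ge0$ of $n$ records is an *e-value* for a set $\mathcal P$ of distributions if $\mathbb E_{P^n}Y\le1$ for all $P\in\mathcal P$. Its *growth rate* against an alternative $Q$ is
$$G_Q(Y)=\tfrac1n\,\mathbb E_{Q^n}\log Y .$$
Let $\rho_\epsilon(Q\|\mathcal P)$ be the supremum of $G_Q(Y)$ over all sample sizes and all $\epsilon$-DP e-values for $\mathcal P$.

**Proposition 2.1** (Biased mechanisms; Csillag and Mesquita, 2025, Theorems 3.1 and B.2). *Let $F$ be an e-value with log-sensitivity at most $\Delta$, and let $\xi$ be independent noise.*

*(a) If $\xi\sim\mathcal N\bigl(\frac{\alpha\Delta^2}{4\epsilon},\frac{\alpha\Delta^2}{2\epsilon}\bigr)$, then $Fe^{-\xi}$ is an $(\alpha,\epsilon)$-RDP e-value.*

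*(b) If $b=\Delta/\epsilon<1$ and $\xi\sim\mathrm{Laplace}(-\log(1-b^2),b)$, then $Fe^{-\xi}$ is an $\epsilon$-DP e-value.*

Their proofs apply to any neighboring relation. For $0<\Delta<\infty$, define
$$r_\Delta(Q\|\mathcal P)=\inf_{P\in\mathcal P}\ \inf_R\ \bigl\{\mathrm{KL}(R\|P)+\Delta\,\mathrm{TV}(R,Q)\bigr\},$$
where $R$ ranges over all distributions. Also put $r_\infty(Q\|\mathcal P)=\inf_{P\in\mathcal P}\mathrm{KL}(Q\|P)$.

**Proposition 2.2** (Simple nulls; Jacobsen et al., 2026, Theorem 2.1 and Lemma 2.1.1). *For all $P$ and $Q$, $\rho_\epsilon(Q\|\{P\})=r_\epsilon(Q\|\{P\})$.*

Hence $\rho_\epsilon\le r_\epsilon$ for every nonempty null. We will also use the Donsker–Varadhan inequality $\int\varphi\,dR\le\mathrm{KL}(R\|P)+\log\int e^\varphi dP$. It implies that every e-value for $\mathcal P$, private or not, has $G_Q\le r_\infty(Q\|\mathcal P)$ whenever $G_Q$ is defined.

## 3 Differentially Private E-Values from Arbitrary Inputs

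We first build the private e-value and compare it with its competitors. We then compute its growth rate and derive the black-box result. Proofs are in Appendix A.

### 3.1 Hypothesis testing

The input is a Borel function $E:\bigcup_{m\ge1}\mathcal X^m\to[0,\infty]$. If it is given at only some sample sizes, we set $E=1$ at the others. The largest null for which it is valid is
$$\mathcal P(E)=\Bigl\{P:\ \int E\,dP^m\le1\ \text{ for all }m\Bigr\},$$
which we assume is nonempty. An e-value for $\mathcal P(E)$ is therefore valid for whichever i.i.d. null $E$ was designed for.

For integers $k\ge2$, consider the enlargements
$$\mathcal P_k=\Bigl\{P:\ \int (E\wedge k)\,dP^m\le1+\tfrac1k\ \text{ for }m=1,\dots,k\Bigr\},$$
which decrease to $\mathcal P(E)$. Writing $\widehat Q_D$ for the empirical distribution of $D\in\mathcal X^n$, define
$$S_{k,\Delta}(D)=n\,r_\Delta(\widehat Q_D\|\mathcal P_k),\qquad c_{k,\Delta}=8\Delta k^7e^{2k\Delta},\qquad E^\flat_{k,\Delta}=\exp(S_{k,\Delta}-c_{k,\Delta}).$$
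As a partial infimum of a Borel function, $S_{k,\Delta}$ is universally measurable (Bertsekas and Shreve, 1978, Proposition 7.47). We allow such statistics throughout.

**Theorem 3.1** (Validity). *For every input $E$ and all $n\ge1$, $k\ge2$ and $0<\Delta<\infty$, the statistic $E^\flat_{k,\Delta}$ is an e-value for $\mathcal P(E)$ with log-sensitivity at most $\Delta$.*

For $n\ge2$, let $k_n=\max\{2,\lceil(\log n)^{1/3}\rceil\}$, and set
$$E_n^{\mathrm{DP}}=(E^\flat_{k_n,\epsilon})^{1-1/n}\,e^{-\xi},\qquad E_n^{\mathrm{RDP}}=E^\flat_{k_n,k_n}\,e^{-\xi'} .$$
Here $\xi$ is the Laplace noise of Proposition 2.1 with $b=1-1/n$, and $\xi'$ is its Gaussian noise with $\Delta=k_n$. Raising an e-value to a power in $(0,1)$ preserves validity, by Jensen's inequality. So both statistics are e-values for $\mathcal P(E)$. The first is $\epsilon$-DP and the second is $(\alpha,\epsilon)$-RDP. Neither depends on the alternative.

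Since $0\le S_{k,\Delta}\le n\Delta$ and $\mathbb E\xi\le\log n$,
$$\begin{aligned}
\mathbb E\log E_n^{\mathrm{DP}}&\ge\mathbb E S_{k_n,\epsilon}-c_{k_n,\epsilon}-\epsilon-\log n,\\
\mathbb E\log E_n^{\mathrm{RDP}}&=\mathbb E S_{k_n,k_n}-c_{k_n,k_n}-\alpha k_n^2/(4\epsilon).
\end{aligned}\tag{1}$$
For fixed privacy parameters, all subtracted terms are $n^{o(1)}$.

**Theorem 3.2** (Oracle inequality). *Let $Y$ be an e-value for $\mathcal P_{k_n}$ on $j$ records that is $\epsilon$-DP or has log-sensitivity at most $\epsilon$. Then, for every $Q$,*
$$G_Q(E_n^{\mathrm{DP}})\ge G_Q(Y)-\frac{\epsilon j/2+c_{k_n,\epsilon}+\epsilon+\log n}{n}.$$
*Consequently, $\liminf_n G_Q(E_n^{\mathrm{DP}})\ge\lim_k\rho_\epsilon(Q\|\mathcal P_k)$.*

**Corollary 3.3.** *Fix $Q$ and $\epsilon$.*

*(a) If the restriction $E_m$ of $E$ to $\mathcal X^m$ has log-sensitivity at most $\epsilon$, then $\liminf_nG_Q(E_n^{\mathrm{DP}})\ge G_Q(E_m)$.*

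*(b) Let $h\ge0$ be a bounded Borel function on $\mathcal X^m$, and let $\mathcal N_t=\{P:\int h\,dP^m\le t\}$. For all but countably many $t>0$ with $\mathcal N_t\neq\emptyset$, the input $E=h/t$ gives $G_Q(E_n^{\mathrm{DP}})\to\rho_\epsilon(Q\|\mathcal N_t)$.*

By part (a), the construction asymptotically matches the biased Laplace mechanism whenever that mechanism is available. Part (b) applies to nulls that bound Kendall's tau, or the variance of a bounded variable.

### 3.2 Exact growth rates and black-box conversions

A monotonicity condition removes the gap between $\mathcal P_k$ and $\mathcal P(E)$, and yields a formula.

**Definition 3.4** (Least record). A point $\bot\in\mathcal X$ is a *least record* for $E$ if replacing any argument of $E$ by $\bot$ never increases $E$.

**Theorem 3.5** (Exact growth rate). *Suppose $E$ has a least record. Then, for every $Q$, $\epsilon>0$ and $\alpha>1$,*
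$$\lim_nG_Q(E_n^{\mathrm{DP}})=\rho_\epsilon(Q\|\mathcal P(E))=r_\epsilon(Q\|\mathcal P(E)),$$
$$\lim_nG_Q(E_n^{\mathrm{RDP}})=r_\infty(Q\|\mathcal P(E)).$$

The input need not be bounded or continuous, and $\mathcal P(E)$ need not be convex, compact or dominated.

Every input can be given a least record. Adjoin a new point $\bot$ to $\mathcal X$. Let $E^0$ equal $0$ on tuples containing $\bot$, and equal $E$ on all other tuples. Define
$$\Gamma_\Delta(E,Q)=r_\Delta(Q\|\mathcal P(E^0)),\qquad 0<\Delta\le\infty .$$
The new point stands for a possible record that is absent from the sample. A procedure that evaluates $E$ only on the sample cannot rule it out.

**Definition 3.6** (Black-box conversion). A *black-box conversion* is a randomized algorithm that accesses $E$ and $D=(x_1,\dots,x_n)$ only through possibly adaptive queries $(i_1,\dots,i_m)\mapsto E(x_{i_1},\dots,x_{i_m})$. For every sample space and every input, its output must be an e-value for $\mathcal P(E)$. It is private if its output is private for every sample space and every input.

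**Corollary 3.7** (Optimality on every instance). *The constructions $E_n^{\mathrm{DP}}$ and $E_n^{\mathrm{RDP}}$, applied to $E^0$, are black-box conversions. For every input $E$ and every $Q$:*

*(a) $G_Q(E_n^{\mathrm{DP}})\to\Gamma_\epsilon(E,Q)$. No $\epsilon$-DP black-box conversion exceeds this rate at any sample size.*

*(b) $G_Q(E_n^{\mathrm{RDP}})\to\Gamma_\infty(E,Q)$. No black-box conversion, private or not, exceeds this rate at any sample size. Moreover, $\Gamma_\infty(E,Q)\ge G_Q(E_m)$ for every $m$ for which the right side is defined.*

The competing conversion may be tuned to the particular pair $(E,Q)$. Part (b) extends the asymptotic power guarantee of Csillag and Mesquita to inputs with no sensitivity bound.

## 4 Examples and Applications

We compute two rates, and then give three limits on further improvement. The following bounds will be useful.

**Proposition 4.1.** *Let $m\ge1$ and $t\in(0,1]$. Let $z\in(0,1]$ satisfy $z^j\int E\,dQ^j\le1$ for all $j$. Then*
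$$\frac{2\epsilon}{2+\epsilon}\Bigl(1-\Bigl(\int E^{-t}dQ^m\Bigr)^{1/(2m)}\Bigr)\ \le\ \Gamma_\epsilon(E,Q)\ \le\ -\log\bigl(z+(1-z)e^{-\epsilon}\bigr).$$
*The lower bound holds whether or not such a $z$ exists.*

### 4.1 Risk thresholds and collisions

To test whether a loss in $[0,1]$ has mean at most $\theta\in(0,1)$, Csillag and Mesquita average $\prod_i(1+\lambda(x_i-\theta))$ uniformly over $\lambda\in[0,c/\theta)$, where $0<c<1$. Their Laplace mechanism requires $c$ to be small enough. For every $c$, however, the record $0$ is least and $\mathcal P(E)$ is exactly the set of laws with mean at most $\theta$. Theorem 3.5 therefore gives the optimal private rate against every alternative, whatever $c$ is supplied.

The output can also be far more powerful than the input. On $\mathcal X=\mathbb N$, take $E(x,y)=4d\,\mathbf 1\{x=y\}$, and let $Q$ be uniform on $[d]=\{1,\dots,d\}$. An e-value that uses only the values of $E$ on disjoint pairs has growth rate at most
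$$\tfrac12\mathrm{KL}\bigl(\mathrm{Bern}(\tfrac1d)\,\|\,\mathrm{Bern}(\tfrac1{4d})\bigr)\le\frac{\log2}{d}.$$
In contrast, for every $d$,
$$\Gamma_\epsilon(E,Q)=\log\frac{2}{1+e^{-\epsilon}} .$$
The upper bound is Proposition 4.1 with $z=1/2$. For the lower bound, Cauchy–Schwarz gives $P([d])\le1/2$ for all $P\in\mathcal P(E^0)$. Now apply Donsker–Varadhan with $\varphi=-\epsilon\mathbf 1_{[d]^c}$, and use $\mathrm{TV}(R,Q)\ge R([d]^c)$.

### 4.2 The value of a sensitivity bound

On $\mathcal X=\{-1,1\}$, let $E=\prod_i(1+ax_i)$, and let $Q$ have mean $a$, where $0<a<\tanh(\epsilon/2)$. The log-sensitivity is below $\epsilon$. The biased Laplace mechanism, given this fact, retains the full growth rate in the limit. That rate is at least $a^2/2$ by Pinsker's inequality.

Proposition 4.1 with $z=1/(1+a^2)$ gives
$$\Gamma_\epsilon(E,Q)\le\log\frac{1+a^2}{1+a^2e^{-\epsilon}}\le\epsilon a^2 .$$
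So every $\epsilon$-DP black-box conversion keeps at most a $2\epsilon$ fraction of the rate, however many queries it makes. Under Rényi privacy there is no such loss, by Corollary 3.7(b).

### 4.3 The number of evaluations

We may compute $E^\flat$ on disjoint batches, multiply the results and add noise once. This leaves the log-sensitivity unchanged. Letting the batch size grow slowly enough attains $\Gamma_\epsilon$ with $O(n\omega_n)$ queries, for any prescribed $\omega_n\to\infty$. The number of queries per record must nevertheless be large when the input needs many records.

**Theorem 4.2** (Query lower bound). *Suppose $E=1$ at all sample sizes other than $m$, and put $\beta=e^\epsilon-1$. If an $\epsilon$-DP black-box conversion makes at most $M\ge1$ queries on $n$ records, then its output $Y$ satisfies, for every $Q$,*
$$G_Q(Y)\le\frac\beta m\Bigl(1+\log\Bigl(1+\frac{mM}{n\beta}\Bigr)\Bigr).$$

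Take the Gaussian likelihood ratio $E=\exp(\sum_{i\le m}x_i-m/2)$ and $Q=\mathcal N(1,1)$. Then $\int E^{-1/2}dQ^m=e^{-m/8}$, so Proposition 4.1 gives
$$\Gamma_\epsilon(E,Q)\ge\frac{2\epsilon}{2+\epsilon}\,(1-e^{-1/16})\qquad\text{for every }m .$$
For fixed $\epsilon$ and large $m$, reaching half of the optimal rate thus requires $M\ge ne^{\Omega(m)}$. Conversions that query only disjoint blocks have rate $O(1/m)$.

### 4.4 Inputs without a least record

**Proposition 4.3.** *For every $\eta\in(0,1)$, there are a bounded input $E$, equal to $1$ at all sample sizes above $2$, and an alternative $Q$ such that, for all $\epsilon>0$,*
$$r_\epsilon(Q\|\mathcal P(E))=\epsilon\qquad\text{and}\qquad\rho_\epsilon(Q\|\mathcal P(E))\le\eta\epsilon .$$

Each member of this null can be tested at the largest possible private rate, $\epsilon$. The null as a whole permits only an arbitrarily small fraction of it. The hypothesis of Theorem 3.5 therefore cannot be dropped.

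## 5 Conclusion

For i.i.d. data, the best asymptotic growth rate of a black-box conversion is $\Gamma_\epsilon(E,Q)$ under pure privacy and $\Gamma_\infty(E,Q)$ under Rényi privacy. One construction attains these rates for all inputs and alternatives.

The construction is not yet practical: its constants are large, and computing it involves a generally nonconvex program. For a fully known input with no least record, we prove optimality only up to the enlargements $\mathcal P_k$. Second-order terms remain open.

## A Proofs from the main text

### Validity (Theorem 3.1)

Write $S=S_{k,\Delta}$. Neighboring datasets have empirical distributions within total variation $1/n$, so their values of $S$ differ by at most $\Delta$. Taking $R=P$ in the definition gives $0\le S\le n\Delta$.

Fix $P\in\mathcal P(E)$ and put $Z=\int e^S\,dP^n$. We must show that $\log Z\le c_{k,\Delta}$.

*Step 1: weights from the tilted law.* Let $X=(X_1,\dots,X_n)$ have law $\mu=e^SP^n/Z$. Define
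$$g_i(x_1,\dots,x_i)=\int e^{S(x_1,\dots,x_i,y)}\,P^{n-i}(dy),\qquad w_i=\frac{g_{i-1}}{g_i}.$$
Changing $x_i$ changes $g_i$ by a factor of at most $e^\Delta$, and $g_{i-1}$ is the $P$-average of $g_i$ over $x_i$. Hence $0<w_i\le e^\Delta$. Since $g_0=Z$ and $g_n=e^S$, at every dataset we have
$$\log Z=S+\sum_{i=1}^n\log w_i. \tag{2}$$

Under $\mu$, the conditional law of $X_i$ given the earlier records has density $1/w_i$ with respect to $P$. Therefore, for distinct indices $i_1,\dots,i_j$ and bounded $h$,
$$\mathbb E_\mu\bigl[w_{i_1}\cdots w_{i_j}\,h(X_{i_1},\dots,X_{i_j})\bigr]=\int h\,dP^j. \tag{3}$$
To see this, condition on all records before the largest index. The other weights are then fixed, and the argument with the largest index is integrated against $P$. Repeat with the remaining indices.

*Step 2: the reweighted sample usually lies in $\mathcal P_k$.* Put
$$\bar w=\frac1n\sum_iw_i,\qquad P_w=\frac{1}{n\bar w}\sum_iw_i\delta_{X_i}.$$
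Fix $m\le k$. Let $h=(E\wedge k)-1-1/k$ on $\mathcal X^m$, and let $\theta=\int h\,dP^m$. Then $|h|\le k$ and $\theta\le-1/k$. For $I=(i_1,\dots,i_m)\in[n]^m$, set $a_I=w_{i_1}\cdots w_{i_m}h(X_{i_1},\dots,X_{i_m})$. Define
$$V_m=n^{-m}\sum_Ia_I=\bar w^{\,m}\int h\,dP_w^m .$$

By (3), $\mathbb E_\mu[(a_I-\theta)(a_J-\theta)]=0$ when the $2m$ indices in $I$ and $J$ are all distinct. The other pairs form a fraction at most $\binom{2m}{2}/n\le2k^2/n$ of all pairs. Also $|a_I-\theta|\le2ke^{k\Delta}$ for every $I$. Thus
$$\mathbb E_\mu(V_m-\theta)^2\le\frac{8k^4e^{2k\Delta}}{n},\qquad\text{so}\qquad \mu(V_m>0)\le\frac{8k^6e^{2k\Delta}}{n}.$$
We have $P_w\in\mathcal P_k$ exactly when $V_m\le0$ for all $m\le k$. A union bound gives
$$\mu(P_w\notin\mathcal P_k)\le 8k^7e^{2k\Delta}/n. \tag{4}$$

*Step 3: conclusion.* If $P_w\in\mathcal P_k$, use the pair $(R,P)=(\widehat Q_X,P_w)$ in the definition of $S$. Data processing under the map $i\mapsto X_i$ gives
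$$S\le n\,\mathrm{KL}(\widehat Q_X\|P_w)\le-\sum_i\log w_i+n\log\bar w .$$
By (2), it follows that $\log Z\le n\log\bar w\le n(\bar w-1)$.

If $P_w\notin\mathcal P_k$, then (2) and $\log w_i\le w_i-1$ give $\log Z\le n\Delta+n(\bar w-1)$. So in both cases
$$\log Z\le n(\bar w-1)+n\Delta\,\mathbf 1\{P_w\notin\mathcal P_k\}.$$
Take expectations under $\mu$. By (3), $\mathbb E_\mu\bar w=1$, and (4) then yields $\log Z\le c_{k,\Delta}$. ∎

### The oracle inequality (Theorem 3.2 and Corollary 3.3)

**Lemma A.1.** *Let $\mathcal P$ be a nonempty Borel set of distributions. Let $Y$ be an e-value for $\mathcal P$ on $j$ records that is $\epsilon$-DP or has log-sensitivity at most $\epsilon$. Then, for all $Q$ and $n$,*
$$G_Q(Y)\le\mathbb E_{D\sim Q^n}\,r_\epsilon(\widehat Q_D\|\mathcal P)+\frac{\epsilon j}{2n}.$$

*Proof.* Put $\varphi(x)=\log\mathbb E[Y\mid x]$. In either case, $\varphi(x)\le\varphi(x')+\epsilon$ for all neighbors. Validity excludes $\varphi\equiv+\infty$, and if $\varphi\equiv-\infty$ there is nothing to prove. Otherwise $\varphi$ is bounded.

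Let $Q'$ and $R$ be any distributions, and let $P\in\mathcal P$. Coordinatewise maximal coupling, followed by Donsker–Varadhan, gives
$$\int\varphi\,dQ'^j\le\int\varphi\,dR^j+j\epsilon\,\mathrm{TV}(R,Q')\le j\,\mathrm{KL}(R\|P)+j\epsilon\,\mathrm{TV}(R,Q').$$
This is the bound of Jacobsen et al. Taking $Q'=\widehat Q_D$ yields $\int\varphi\,d\widehat Q_D^{\,j}\le j\,r_\epsilon(\widehat Q_D\|\mathcal P)$.

Now draw $j$ records from $D$ with replacement. Whenever an index repeats an earlier one, substitute a fresh draw from $Q$. The resulting sample has law $Q^j$, and the expected number of substitutions is at most $j^2/(2n)$. Hence
$$\int\varphi\,dQ^j\le\mathbb E\int\varphi\,d\widehat Q_D^{\,j}+\frac{\epsilon j^2}{2n}.$$
Finally, $\mathbb E_{Q^j}\log Y\le\int\varphi\,dQ^j$ by Jensen's inequality. ∎

*Proof of Theorem 3.2.* Combine Lemma A.1 for $\mathcal P_{k_n}$ with (1). For the last claim, fix $k$ and an $\epsilon$-DP e-value $Y$ for $\mathcal P_k$. It is also valid for $\mathcal P_{k_n}$ once $k_n\ge k$. Let $n\to\infty$, and then take suprema over $Y$ and $k$. ∎

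*Proof of Corollary 3.3.* In (a), $E_m$ is bounded because its log-sensitivity is finite. So $E_m/(1+1/k_n)$ is an e-value for $\mathcal P_{k_n}$ for all large $n$. Apply Theorem 3.2 with $j=m$.

In (b), $\mathcal P_k=\mathcal N_{t(1+1/k)}$ for all large $k$. The function $t\mapsto\rho_\epsilon(Q\|\mathcal N_t)$ is monotone, so it is right-continuous outside a countable set. At each point of right-continuity, Theorem 3.2 gives the lower bound. The upper bound is the definition of $\rho_\epsilon$. ∎

### The exact rate (Theorem 3.5 and Corollary 3.7)

Let $\bot$ be a least record. An *erasure* is a Markov kernel that either keeps its argument or sends it to $\bot$. Erasures cannot increase $\int(E\wedge k)\,dP^m$, so they map $\mathcal P_k$ into itself.

**Lemma A.2.** *In the infimum defining $r_\Delta(\widehat Q_D\|\mathcal P_k)$, one may require that $R\le\widehat Q_D+\delta_\bot$ and that $P$ be supported on the records of $D$ and $\bot$. For $C\ge1$, requiring also that $P\le C(\widehat Q_D+\delta_\bot)$ increases the infimum by at most $1/C$.*

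*Proof.* Start from any pair $(R,P)$ with $P\in\mathcal P_k$. Consider the erasure that keeps an observed point $a\ne\bot$ with probability $\min\{1,\widehat Q_D(a)/R(a)\}$, read as $1$ if $R(a)=0$. It sends all unobserved points to $\bot$. Apply it to both $R$ and $P$.

The KL divergence does not increase, by data processing. Neither does
$$\mathrm{TV}(R,\widehat Q_D)=\sum_a\bigl(\widehat Q_D(a)-R(a)\bigr)_+,$$
since the terms with $a\neq\bot$ are unchanged and $R(\bot)$ can only grow. This proves the first claim.

Next, at each observed $a\ne\bot$, move any mass of $P$ above $C\widehat Q_D(a)$ to $\bot$. This is another erasure of $P$. Since $R(a)\le\widehat Q_D(a)$ and $\log_+u\le u$, it increases the KL divergence by at most
$$\sum_{a\ne\bot}R(a)\log_+\frac{P(a)}{C\widehat Q_D(a)}\le\sum_{a\ne\bot}\frac{P(a)}C\le\frac1C .\qquad∎$$

**Lemma A.3.** *Let $\widehat Q_n$ be the empirical distribution of the first $n$ terms of an i.i.d. sequence from $Q$. Let $\Delta_n\in(0,\infty)$ converge to $\Delta\in(0,\infty]$. Then, almost surely,*
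$$\liminf_n\,r_{\Delta_n}(\widehat Q_n\|\mathcal P_{k_n})\ge r_\Delta(Q\|\mathcal P(E)).$$

*Proof.* Put $\nu=Q+\delta_\bot$ and $\nu_n=\widehat Q_n+\delta_\bot$. Let $\mathcal B$ be a countable algebra generating the Borel sets. For positive integers $m,L,j$, choose a finite linear combination $h_{m,L,j}$ of indicators of rectangles with sides in $\mathcal B$ such that
$$\int\bigl|(E\wedge L)-h_{m,L,j}\bigr|\,d\nu^m\le1/j .$$

For any bounded Borel $g$, we have $\int g\,d\nu_n^m\to\int g\,d\nu^m$ almost surely. Indeed, expand the product $\nu_n^m$ and apply the strong law for U-statistics (Hoeffding, 1961) to each term. Tuples with repeated indices contribute $O(1/n)$. Fix an outcome on which this convergence holds for all the functions $|(E\wedge L)-h_{m,L,j}|$ and all indicators of sets in $\mathcal B$.

*Extracting a limit.* Let $\ell$ be the lower limit in the statement. We may assume it is finite. Fix $C\ge1$. By Lemma A.2, along a subsequence there are $R_n\le\nu_n$ and $P_n\le C\nu_n$, with $P_n\in\mathcal P_{k_n}$, such that
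$$\mathrm{KL}(R_n\|P_n)+\Delta_n\mathrm{TV}(R_n,\widehat Q_n)\le\ell+1/C+o(1). \tag{5}$$
Pass to a further subsequence along which $R_n(A)$ and $P_n(A)$ converge for all $A\in\mathcal B$. The limits are finitely additive and dominated by $C\nu$, hence countably additive on $\mathcal B$. They extend to probability measures $R$ and $P$. The monotone class theorem gives $P\le C\nu$.

*The limit lies in the null.* Integrals of $h_{m,L,j}$ against $P_n^m$ converge to its integral against $P^m$. By domination,
$$\limsup_n\Bigl|\int(E\wedge L)\,dP_n^m-\int(E\wedge L)\,dP^m\Bigr|\le\frac{2C^m}{j}\qquad\text{for every }j .$$
The first integral is at most $1+1/k_n$ once $k_n\ge\max\{m,L\}$. Thus $\int(E\wedge L)\,dP^m\le1$. Letting $L\to\infty$ shows that $P\in\mathcal P(E)$.

*The cost of the limit.* Total variation is a supremum over sets in $\mathcal B$. The KL divergence is a supremum over finite partitions drawn from $\mathcal B$, by Dobrushin's theorem (see Gray, 2011). Both are therefore lower semicontinuous under convergence on $\mathcal B$.

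If $\Delta<\infty$, then (5) gives $\mathrm{KL}(R\|P)+\Delta\,\mathrm{TV}(R,Q)\le\ell+1/C$. If $\Delta=\infty$, then (5) forces $R=Q$ and gives $\mathrm{KL}(Q\|P)\le\ell+1/C$. In both cases $r_\Delta(Q\|\mathcal P(E))\le\ell+1/C$. Let $C\to\infty$. ∎

*Proof of Theorem 3.5.* Apply Lemma A.3 with $\Delta_n=\epsilon$ and with $\Delta_n=k_n$. Since $S_{k,\Delta}\ge0$, Fatou's lemma and (1) give
$$\liminf_nG_Q(E_n^{\mathrm{DP}})\ge r_\epsilon(Q\|\mathcal P(E)),\qquad\liminf_nG_Q(E_n^{\mathrm{RDP}})\ge r_\infty(Q\|\mathcal P(E)).$$
By Section 2.2, $G_Q(E_n^{\mathrm{DP}})\le\rho_\epsilon\le r_\epsilon$ and $G_Q(E_n^{\mathrm{RDP}})\le r_\infty$ for every $n$. ∎

*Proof of Corollary 3.7.* By Lemma A.2, the program defining $S_{k,\Delta}$ for $E^0$ involves only distributions on the observed records and $\bot$. Its value is unchanged if these are replaced by distributions on the index set $[n]\cup\{\bot\}$, with $\widehat Q_D$ replaced by the uniform law on $[n]$. One inequality follows by data processing. The other follows by splitting mass evenly among equal records.

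The constraints of this indexed program depend only on the values $E(x_{i_1},\dots,x_{i_m})$. Since $\mathcal P(E)\subseteq\mathcal P(E^0)$, both constructions are black-box conversions. Their limits are given by Theorem 3.5.

Now run any black-box conversion with input $E^0$. Its output is an e-value for $\mathcal P(E^0)$, so its growth rate is at most $\Gamma_\infty(E,Q)$. If it is $\epsilon$-DP, its growth rate is at most $\Gamma_\epsilon(E,Q)$. A sample from $Q$ contains no $\bot$, so the inputs $E$ and $E^0$ answer all queries identically. The same bounds therefore hold with input $E$.

Finally, the restriction of $E^0$ to $m$ records is an e-value for $\mathcal P(E^0)$ with growth rate $G_Q(E_m)$. This gives the last claim. ∎

### Bounds and examples (Section 4)

*Proof of Proposition 4.1.* For the upper bound, $P=zQ+(1-z)\delta_\bot$ belongs to $\mathcal P(E^0)$. Take $R=\gamma Q+(1-\gamma)\delta_\bot$ with $\gamma=z/(z+(1-z)e^{-\epsilon})$. Direct substitution gives
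$$\mathrm{KL}(R\|P)+\epsilon\,\mathrm{TV}(R,Q)=-\log\bigl(z+(1-z)e^{-\epsilon}\bigr).$$

For the lower bound, let $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$. Recall that $H$ is a metric, $\mathrm{KL}\ge2H^2$ and $\mathrm{TV}\ge H^2$. Hence
$$\mathrm{KL}(R\|P)+\epsilon\,\mathrm{TV}(R,Q)\ge2H^2(R,P)+\epsilon H^2(R,Q)\ge\frac{2\epsilon}{2+\epsilon}H^2(P,Q).$$
For $P\in\mathcal P(E^0)$, Jensen's inequality gives $\int(E^0)^t\,dP^m\le1$. Cauchy–Schwarz then yields
$$(1-H^2(P,Q))^{2m}=\Bigl(\int\sqrt{dP^m\,dQ^m}\Bigr)^2\le\int E^{-t}\,dQ^m.\qquad∎$$

*Proof of Theorem 4.2.* We compare the conversion's behavior on two inputs that agree on all its queries, in the spirit of the covering argument of Steinke and Steinke (2025).

Give each record a flag in $\{0,1\}$ and a label in $[0,1]$. On $m$ such records, define $E'=1$ if all flags are $0$ and all labels are distinct. Otherwise let $E'$ equal $E$ of the underlying records. Set $E'=1$ at other sample sizes.

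Let $Y(x,f,\omega)$ be the output on input $E'$, with underlying records $x$, flags $f$, distinct labels and random seed $\omega$. It does not depend on the values of the labels. With all flags equal to $1$, it is the output on the original input $E$.

The law $Q\otimes\delta_0\otimes\mathrm{Unif}[0,1]$ belongs to $\mathcal P(E')$. Thus $\mathbb E\,Y(X,\mathbf 0,\omega)\le1$ for $X\sim Q^n$. Changing one flag at a time, privacy gives $\mathbb E\,Y(X,f,\omega)\le e^{\epsilon|f|}$, where $|f|$ counts the ones in $f$.

Let $F$ have independent $\mathrm{Bern}(1-\gamma)$ coordinates, independent of $(X,\omega)$. Then
$$\mathbb E\,Y(X,F,\omega)\le(1+(1-\gamma)\beta)^n .$$

Fix $(x,\omega)$ and consider the run with all flags equal to $1$. It makes at most $M$ queries on $m$ distinct indices. Flags do not affect any other query. If each of these queries contains an index flagged by $F$, the run with flags $F$ is identical.

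Each such event is increasing in $F$ and has probability $1-\gamma^m$. Increasing events are positively correlated under a product measure (Harris, 1960). So they all occur with probability at least $(1-\gamma^m)^M$. Therefore
$$(1-\gamma^m)^M\,\mathbb E\,Y(X,\mathbf 1,\omega)\le(1+(1-\gamma)\beta)^n .$$

Put $u=mM/(n\beta)$ and $\gamma=(1+u)^{-1/m}$. Then $-M\log(1-\gamma^m)=M\log(1+1/u)\le n\beta/m$, and $1-\gamma\le\log(1+u)/m$. Taking logarithms and applying Jensen's inequality proves the bound. ∎

*Proof of Proposition 4.3.* Let $\mathcal X$ be the disjoint union of $[0,1]$ and the set of finite lists of points of $[0,1]$. Let $Q$ be uniform on $[0,1]$. Define
$$E(x)=\frac{\mathbf 1\{x\in[0,1]\}}{1-\eta},\qquad E(x,\sigma)=1+\mathbf 1\{x\in[0,1],\ \sigma\text{ is a list},\ x\notin\sigma\}.$$
Then $P\in\mathcal P(E)$ exactly when lists have mass at least $\eta$ and the second indicator vanishes $P^2$-almost surely.

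For such a $P$, Fubini's theorem gives a list $\sigma$ with $P([0,1]\setminus\sigma)=0$. So $P$ is singular with respect to $Q$. Every $R$ with $\mathrm{KL}(R\|P)<\infty$ therefore has $\mathrm{TV}(R,Q)=1$. Taking $R=P$ shows that $r_\epsilon(Q\|\mathcal P(E))=\epsilon$.

Now let $D\in[0,1]^n$, and let $\sigma$ list its records. The law $P=(1-\eta)\widehat Q_D+\eta\delta_\sigma$ belongs to $\mathcal P(E)$. Taking $R=P$ gives $r_\epsilon(\widehat Q_D\|\mathcal P(E))\le\eta\epsilon$. By Lemma A.1, every $\epsilon$-DP e-value for $\mathcal P(E)$ on $j$ records has growth rate at most $\eta\epsilon+\epsilon j/(2n)$. Let $n\to\infty$. ∎
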